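# Anchored I-FLOP: Consistent Reinsertion Search for Linear Gaussian Interventional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

I-FLOP (Chen and Markham, 2026) minimizes the interventional BIC by reinserting nodes in an order, but its recovery guarantee covers only the exact global minimizer. We prove that reinsertion search reaches this minimizer if the initial order and the perturbation step are replaced and small gains are ignored. The score, the parent selection and the reinsertion moves are unchanged. The guarantee holds in the large-sample limit for linear Gaussian models whose unintervened distribution is faithful. It covers every conservative family of known, non-degenerate hard interventions, with or without observational samples.

On $p$ nodes the search makes at most $p^3\beta$ sweeps, where $\beta\le\min\{2^{d+1},(d+2)^\omega\}$. Here $d$ is the largest in-degree and $\omega$ is the size of the largest undirected clique in the true interventional essential graph. The running time is therefore polynomial for bounded $\omega$, whatever the degrees. In the worst case, any algorithm that accesses the data only by fitting and scoring orders must score $\Omega(\beta/p^2)$ of them.

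## 1. Introduction

Hard interventions with known targets identify a causal directed acyclic graph (DAG) up to its interventional Markov equivalence class, or I-MEC (Hauser and Bühlmann, 2012). In faithful linear Gaussian models, the minimizer of the interventional BIC lies in this class in the large-sample limit (Hauser and Bühlmann, 2015). We ask whether local search can be guaranteed to find the minimizer, and at what cost.

Earlier methods fall into three groups. The first searches over equivalence classes. Greedy equivalence search (GES) is consistent for observational data (Chickering, 2002), and a variant needs polynomially many scores when the in-degree $d$ is bounded (Chickering and Meek, 2015). Its interventional version, GIES, is inconsistent (Wang et al., 2017). Ejaz and Bareinboim (2025) regain consistency by learning the observational class first and orienting edges afterwards.

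The second group searches over orders. The algorithms of Solus et al. (2021), Lam et al. (2022) and Wang et al. (2017) obtain consistency by depth-first search through an equivalence class, which may have exponentially many members. The two interventional algorithms of Wang et al. assume observational data, and neither optimizes the pooled interventional BIC. BOSS (Andrews et al., 2023) and FLOP (Wienöbst et al., 2026) use cheaper reinsertion moves, but their consistency guarantees require appending the backward phase of GES.

The third group uses conditional independence tests. For observational data, the number of tests can be made exponential only in $d$ (Mokhtarian et al., 2021), or bounded by $p^{O(\omega)}$ (Franquesa Monés et al., 2026). Polynomially many tests suffice when observations and interventions identify the whole DAG (Shiragur et al., 2024).

I-FLOP (Chen and Markham, 2026) applies reinsertion search to the interventional BIC. Its authors prove that parent selection is consistent for a fixed order and that an exact global minimizer lies in the true I-MEC. This does not imply that the search finds a global minimizer, and it can fail even with unlimited restarts (Proposition 10). A guarantee must overcome two obstacles. Under interventions, different orders fit the data unequally well. Among the orders of best fit, the score has exponentially large plateaus.

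We handle the first obstacle with a backward initialization and the second with *anchored perturbations*. For linear Gaussian models in the large-sample limit, under Assumptions 1–3 below, we make three contributions:

1) We characterize the orders of best fit and show that a backward greedy pass finds one. This step needs no faithfulness.
2) We prove that every non-optimal plateau among these orders can be left by one anchored perturbation and at most one reinsertion. The resulting search returns an exact minimizer of the interventional BIC within $p^3\beta$ sweeps.
3) We show that the factor $\beta$ is necessary in the worst case, up to a polynomial in $p$, for algorithms that only fit and score orders. Symmetric random moves cannot replace the anchors, even on a polytree.

Up to polynomial factors, our bound is at least as good as both of the above bounds for independence tests, and it replaces the base $p$ in $p^{O(\omega)}$ by $d+2$. We know of no earlier guarantee of this kind for greedy score-based search, even with observational data.

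## 2. Preliminaries

Let $G$ be the true DAG on $V=\{1,\dots,p\}$. For a DAG $H$, write $|H|$ for its number of edges and $\mathrm{Fa}_H(v)=\mathrm{Pa}_H(v)\cup\{v\}$. A set is *ancestral* if it contains the $G$-parents of its members. The nodes before $v$ in an order $\tau$ form $\mathrm{Pred}_\tau(v)$. We treat prefixes of orders as sets and omit braces around single nodes.

Each environment $e$ in a finite set $\mathcal E$ has known targets $I_e\subseteq V$ and $n_e$ samples. Put
$$N=\sum_e n_e,\qquad \mathcal E_v=\{e:v\notin I_e\},\qquad N_v=\sum_{e\in\mathcal E_v}n_e .$$
The *target class* of $v$ is $[v]=\{u:\mathcal E_u=\mathcal E_v\}$.

Let $\hat\sigma^2_{v|P}$ be the mean squared residual from regressing $X_v$ on $X_P$, with the samples of $\mathcal E_v$ centered within environments and then pooled. The score of I-FLOP is
$$S(H)=\sum_v s_v(\mathrm{Pa}_H(v)),\qquad s_v(P)=\frac{N_v}{2}\bigl(1+\log\hat\sigma^2_{v|P}\bigr)+\frac{|P|+1}{2}\log N .$$
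An order $\tau$ is *fitted* by choosing each node's parents among its predecessors with grow–shrink (Appendix B). We write $S(\tau)$ for the score of the fitted DAG. A *reinsertion* moves one node to another position.

The symbol $\perp$ denotes d-separation in $G$. A DAG is an *I-map* if all its d-separations hold in $G$. The DAG $G_\tau$ has an edge $u\to v$ exactly when $u\in\mathrm{Pred}_\tau(v)$ and $u\not\perp v\mid\mathrm{Pred}_\tau(v)\setminus u$. An I-MEC is represented by its interventional essential graph, or I-CPDAG. We use four standard facts, the last three for conservative target families.

* **(G1)** D-separation satisfies the graphoid axioms. The DAG $G_\tau$ is an I-map, and it is a subgraph of every I-map with topological order $\tau$ (Pearl, 1988). Its skeleton contains that of $G$.
* **(G2)** An I-CPDAG is a chain graph with chordal chain components and no induced $a\to b-c$. Each chain component lies in one target class (Hauser and Bühlmann, 2012, Theorem 18). It follows that all nodes of a chain component $K$ have the same parents $\mathrm{Pa}(K)$.
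* **(G3)** The members of the I-MEC are obtained by orienting each chain component along an ordering in which the earlier neighbors of every node are pairwise adjacent (ibid., Proposition 16). Any clique can begin such an ordering (Tarjan and Yannakakis, 1984).
* **(G4)** An edge $u\to v$ of $H$ is *covered* if $\mathrm{Pa}_H(v)=\mathrm{Fa}_H(u)$. Reversing it preserves all d-separations, and it preserves the I-MEC if $[u]=[v]$. Any two members of an I-MEC are connected by such within-class reversals (Chickering, 1995; Hauser and Bühlmann, 2012, Theorem 10).

An *undirected clique* is a nonempty clique $R$ inside a chain component $K$, possibly a single node. We put $F(R)=R\cup\mathrm{Pa}(K)$. By chordality there are at most $p$ maximal undirected cliques.

## 3. Anchored I-FLOP: order-based search with a global guarantee

**Algorithm 1: Anchored I-FLOP.** Set $\theta=\frac14\log N$.

1. Let $\tau$ be the order returned by **Backward** (Section 3.1).
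2. Let $\mathcal C$ be the I-CPDAG of the DAG fitted to $\tau$.
3. For each anchor $R$ of $\mathcal C$, in the sequence given in Section 3.2:
   * *Perturb.* Set $\rho\leftarrow\mathbf{Pull}(\mathcal C,R)$.
   * *Sweep.* For each $v\in V$, let $\rho'$ be the best reinsertion of $v$ in $\rho$. If $S(\rho')<S(\rho)-\theta$, set $\rho\leftarrow\rho'$.
   * *Accept.* If $S(\rho)<S(\tau)-\theta$, set $\tau\leftarrow\rho$ and go to step 2.
4. Return the DAG fitted to $\tau$ and its I-CPDAG.

We start with assumptions on the model and the design. All limits are taken as $N\to\infty$ with the model fixed. Proofs are in Appendix A.

**Assumption 1 (Model).** In environment $e$, each $v\notin I_e$ satisfies $X_v=\sum_{u\in\mathrm{Pa}_G(v)}W_{uv}X_u+\varepsilon_v$. The coefficients are nonzero, and the noises $\varepsilon_v\sim\mathcal N(0,\sigma_v^2)$ are independent with $\sigma_v>0$. These parameters do not depend on $e$. The vector $X_{I_e}$ is independent of the noises and has a finite, positive definite covariance matrix. All samples are independent.

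**Assumption 2 (Design).** The target family is conservative, that is, $\mathcal E_v\neq\emptyset$ for every $v$. Moreover, $n_e/N\to\pi_e>0$ for every $e$.

The intervened variables may be dependent and non-Gaussian. No environment has to be observational.

### 3.1. Admissible orders under interventions

Let $\Sigma^{(e)}$ be the covariance matrix in environment $e$, and let $\alpha_v=\sum_{e\in\mathcal E_v}\pi_e$. Write $\sigma^2_{v|Z,e}$ for the residual variance of $X_v$ on $X_Z$ under $\Sigma^{(e)}$. Write $\sigma^2_{v|Z,\mathrm{pool}}$ for the same quantity under $\alpha_v^{-1}\sum_{e\in\mathcal E_v}\pi_e\Sigma^{(e)}$.

**Definition 1.** An order is *admissible* if it minimizes
$$\Phi(\tau)=\sum_v\alpha_v\log\sigma^2_{v|\mathrm{Pred}_\tau(v),\mathrm{pool}} .$$
The *defect* of placing $v$ after a set $Z\not\ni v$ is
$$\delta(v,Z)=\alpha_v\log\sigma^2_{v|Z,\mathrm{pool}}+\sum_{e\notin\mathcal E_v}\pi_e\log\sigma^2_{v|Z\cap I_e,e}-\sum_{e\in\mathcal E}\pi_e\log\sigma^2_{v|Z,e}.$$

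**Backward** starts with $B=V$. It chooses the node $v\in B$ that minimizes the sample version of $\delta(v,B\setminus v)$, places it at position $|B|$, removes it from $B$, and repeats. Ties are broken by label.

Let $X^\circ$ be the Gaussian vector of the unintervened model, whether or not it is sampled. Let $\eta^\tau_v$ be the standardized residual of $X^\circ_v$ on $X^\circ_{\mathrm{Pred}_\tau(v)}$.

**Proposition 2.** *Under Assumptions 1 and 2, all defects are nonnegative, and the following are equivalent:*

1. *$\tau$ is admissible;*
2. *$\delta(v,\mathrm{Pred}_\tau(v))=0$ for all $v$;*
3. *$\eta_v^\tau\in\mathrm{span}\{\varepsilon_u:u\in[v]\}$ for all $v$.*

*Moreover, filling positions from the back with nodes of zero defect never reaches a dead end.*

We need faithfulness only along admissible orders.

**Assumption 3 (Faithfulness on admissible orders).** If $\tau$ is admissible and $u\to v$ is an edge of $G_\tau$, then $X^\circ_u$ has a nonzero coefficient in the regression of $X^\circ_v$ on $X^\circ_{\mathrm{Pred}_\tau(v)}$.

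This holds whenever $X^\circ$ is faithful to $G$. It asks for no faithfulness in the interventional environments.

**Lemma 3.** *Under Assumptions 1–3, the following hold simultaneously with probability tending to one.*

1. *Backward returns an admissible order.*
2. *The DAG fitted to any admissible order $\tau$ is $G_\tau$.*
3. *For admissible $\tau$ and arbitrary $\tau'$, we have $S(\tau')<S(\tau)-\theta$ if and only if $\tau'$ is admissible and $|G_{\tau'}|<|G_\tau|$.*

### 3.2. Anchored perturbations

It remains to reduce the number of edges while staying admissible. One kind of reinsertion is always safe.

**Lemma 4.** *Under Assumptions 1–3, let $\rho$ be admissible. Let $B$ be a prefix of $\rho$ that contains $\mathrm{Fa}_G(z)$ and no proper $G$-descendant of $z$. Obtain $\rho'$ by moving $z$ to the end of $B$. Then $\rho'$ is admissible, $\mathrm{Pa}_{G_{\rho'}}(z)=\mathrm{Pa}_G(z)$, and the skeleton of $G_{\rho'}$ is contained in that of $G_\rho$. If the skeletons are equal, the two DAGs lie in the same I-MEC.*

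No such prefix exists when a descendant of $z$ precedes one of its parents. Our perturbation moves these obstructing nodes to the back, using only the current I-CPDAG $\mathcal C$.

**Definition 5.** A node $v\in B$ is *free in $B$* if it has no $\mathcal C$-child in $B$ and its undirected neighbors in $B$ are pairwise adjacent. For an undirected clique $R$, the order $\mathbf{Pull}(\mathcal C,R)$ is built from the back. Start with $B=V$, and choose a node that is free in $B$, from outside $R$ whenever possible. Place it at position $|B|$, remove it from $B$, and repeat. Ties are broken by label.

Eliminating free nodes is the extension procedure of Dor and Tarsi (1992). The preference rule places $R$ as early as the equivalence class allows. It resembles the tuck of Lam et al. (2022), which moves a node forward with its ancestors in a single DAG.

The *anchors* of $\mathcal C$ are the sets $Q\setminus C$, where $Q$ is a maximal undirected clique and $C\subsetneq Q$. For each $Q$ we list them by nondecreasing $|C|$. Algorithm 1 takes the first entry of every list, then the second entry of every list, and so on.

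Write $\binom{n}{\le k}=\sum_{j=0}^k\binom nj$, and define
$$\beta=\max_Q\binom{|F(Q)|}{\le |Q|},$$
where $Q$ ranges over the maximal undirected cliques of the *true* I-CPDAG. The last node of $Q$ in $G$ has all other nodes of $F(Q)$ as parents. Hence $|F(Q)|\le d+1$, and
$$\beta\le\min\{2^{d+1},(d+2)^\omega\}.$$

**Theorem 6.** *Under Assumptions 1–3, let $\tau$ be admissible with $G_\tau$ outside the true I-MEC, and let $\mathcal C$ be the I-CPDAG of $G_\tau$. Then there is an anchor $Q\setminus C$ with $\binom{|Q|}{\le|C|}\le\beta$ such that at most one reinsertion turns $\mathbf{Pull}(\mathcal C,Q\setminus C)$ into an admissible order $\rho'$ with $|G_{\rho'}|<|G_\tau|$.*

The current graph may be complete. Even then, the position of a successful anchor in its list is bounded in terms of the true graph alone.

### 3.3. Global recovery from local search

**Theorem 7.** *Under Assumptions 1–3, with probability tending to one, Algorithm 1 returns a DAG that lies in the true I-MEC and minimizes $S$ over all DAGs. It does so after at most $p^3\beta$ sweeps. Given the environment scatter matrices, it uses $(\beta+|\mathcal E|)\,p^{O(1)}$ arithmetic operations.*

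The algorithm does not need to know $d$, $\omega$ or $\beta$. If the targets identify $G$, then $\omega=1$ and $\beta\le p+1$. With a single observational environment, the theorem gives a consistent version of BOSS and FLOP without a GES phase.

## 4. Benchmark graphs and hard instances

### 4.1. Random DAGs

The simulations of Chen and Markham (2026) use Erdős–Rényi DAGs. On these graphs our bound is polynomial on average, from the sparse to the dense regime.

**Corollary 8.** *Fix $q_0<1$, and let $G$ contain each edge $i\to j$ with $i<j$ independently with probability $q\le q_0$. For every conservative target family, $\mathbb E\beta\le c(q_0)\,p$. The bound on sweeps in Theorem 7 therefore has expectation $O(p^4)$.*

### 4.2. A lower bound for order search

An *order-query algorithm* accesses the data only by submitting an order and receiving the fitted DAG and its total score. It may be adaptive and randomized. I-FLOP with a data-independent initial order is of this kind. So is Algorithm 1 on observational data, where all sample defects vanish. It scores $O(p^5\beta)$ orders.

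**Theorem 9.** *Let $k\ge1$, let $p\ge2k+2$ be even, and consider a single observational environment. There is a DAG with $\beta=\binom p{\le k}$ for which the following holds. Under faithful parameters and uniformly random node labels, any order-query algorithm with at most $T$ queries fits a DAG in the true class with probability at most $Tp^2/\beta+o(1)$.*

The construction hides missing edges in a complete DAG. This idea also underlies the $2^{\Omega(\omega)}$ bound for independence tests of Franquesa Monés et al. (2026).

### 4.3. Random perturbations

The iterated local search of FLOP perturbs its best order by about $\ln p$ swaps. Another natural way to cross a plateau is to accept ties at random. Neither can replace the anchors.

**Proposition 10.** *Consider faithful observational data in the large-sample limit.*

1. *For $p=2k+2$ with $k\ge2$, there are a non-complete DAG and an initial order for which I-FLOP returns a complete graph after any number of restarts. This holds if each restart applies at most $k-2$ swaps to the best order, and that order is replaced only on strict improvement.*
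2. *For $p\ge3$ there is a polytree with $\beta=4$ and the following property. Propose orders from any symmetric kernel, and accept whenever $|G_\tau|$ does not increase. Starting from a uniformly random order with $|G_\tau|=p$, the true class is reached within $T$ steps with probability at most $T\,2^{3-p}$.*

## 5. Conclusion

Under Assumptions 1–3, a backward initialization, anchored perturbations and an acceptance threshold make reinsertion search an asymptotically exact optimizer of the interventional BIC. Its cost is governed by the undirected cliques of the true I-CPDAG and their parents. In the worst case, no order-query algorithm improves on this cost by more than a polynomial factor.

The guarantee is pointwise. We do not bound the required sample size, which depends on the smallest nonzero defects and partial correlations, and we report no experiments. The characterization of admissible orders also relies on linear mechanisms and known hard interventions. Finite-sample guarantees, and extensions to soft or uncertain targets, are left for future work.

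## References

B. Andrews, J. Ramsey, R. Sanchez-Romero, J. Camchong and E. Kummerfeld. Fast scalable and accurate discovery of DAGs using the best order score search and grow-shrink trees. *NeurIPS*, 2023.

H. Chang and F. Taskin. Leveraging heterogeneity for identifiability: Bayesian order-based learning of multiple DAGs. arXiv:2605.15639, 2026.

L. Chen and A. Markham. I-FLOP: Fast learning of order and parents from interventional data. arXiv:2608.28245, 2026.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 3:507–554, 2002.

D. M. Chickering and C. Meek. Selective greedy equivalence search: Finding optimal Bayesian networks using a polynomial number of score evaluations. *UAI*, 2015.

D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.

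A. Ejaz and E. Bareinboim. Less greedy equivalence search. *NeurIPS*, 2025.

M. Franquesa Monés, J. Zhang and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 13:2409–2464, 2012.

A. Hauser and P. Bühlmann. Jointly interventional and observational data: Estimation of interventional Markov equivalence classes of directed acyclic graphs. *JRSS B*, 77:291–318, 2015.

W.-Y. Lam, B. Andrews and J. Ramsey. Greedy relaxations of the sparsest permutation algorithm. *UAI*, 2022.

E. Mokhtarian, S. Akbari, A. Ghassami and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. *KDD Workshop on Causal Discovery*, 2021.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

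J. Peters, P. Bühlmann and N. Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. *JRSS B*, 78:947–1012, 2016.

K. Shiragur, J. Zhang and C. Uhler. Causal discovery with fewer conditional independence tests. *ICML*, 2024.

L. Solus, Y. Wang and C. Uhler. Consistency guarantees for greedy permutation-based causal inference algorithms. *Biometrika*, 108:795–814, 2021.

R. E. Tarjan and M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 13:566–579, 1984.

Y. Wang, L. Solus, K. D. Yang and C. Uhler. Permutation-based causal inference algorithms with interventions. *NeurIPS*, 2017.

M. Wienöbst, L. Henckel and S. Weichwald. Embracing discrete search: A reasonable approach to causal structure learning. *ICLR*, 2026.

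## Appendix A. Proofs of Theoretical Results

### A.1. Split sets

We work in the inner product space spanned by the noises of the unintervened model. It is the orthogonal sum of the spaces $L_J=\mathrm{span}\{\varepsilon_u:u\in J\}$ over the target classes $J$. Put $U_B=\mathrm{span}\{X^\circ_u:u\in B\}$. Call $B$ *split* if $U_B$ is invariant under the orthogonal projection onto every $L_J$.

**Lemma 11.**

1. *Ancestral sets are split, and intersections of split sets are split.*
2. *Let $B$ be split, let $v\in B$, and let $\eta$ be the residual of $X_v^\circ$ on $X^\circ_{B\setminus v}$. Then $B\setminus v$ is split if and only if $\eta\in L_{[v]}$.*
3. *Let $B$ be ordered so that all its prefixes are split, and write the successive standardized residuals as $b_u^\top X^\circ$. In environment $e$, the variables $b_u^\top X$ with $u\in B\setminus I_e$ are independent standard normals, jointly independent of $X_{I_e}$.*

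*Proof.* (1) For ancestral $B$ we have $U_B=\mathrm{span}\{\varepsilon_u:u\in B\}$. The $X_u^\circ$ are linearly independent, so $U_B\cap U_{B'}=U_{B\cap B'}$.

(2) We first show that $\dim(U_B\cap L_J)=|B\cap J|$ for split $B$. The coefficient matrix of $\varepsilon_B$ in $X^\circ_B$ is unitriangular in a topological order. Hence projection onto $\mathrm{span}\{\varepsilon_u:u\in B\}$ is injective on $U_B$. It maps $U_B\cap L_J$ into $\mathrm{span}\{\varepsilon_u:u\in B\cap J\}$, which gives "$\le$". Both sides sum to $|B|$ over $J$, so equality holds.

Now $U_B=U_{B\setminus v}\oplus\mathbb R\eta$ orthogonally. Since the projections are self-adjoint, $B\setminus v$ is split exactly when $\mathbb R\eta$ is invariant under them, that is, when $\eta\in L_J$ for some $J$. The dimension formula then forces $J=[v]$.

(3) Define $b_w^\star$ by $b_w^{\star\top}X^\circ=\varepsilon_w/\sigma_w$. By (2),
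$$b_u=\sum_{w\in[u]}O_{uw}\,b_w^\star\tag{1}$$
for a matrix $O$ with orthonormal rows. If $u\notin I_e$, then no $w\in[u]$ is targeted, so $b_w^{\star\top}X=\varepsilon_w/\sigma_w$ also in environment $e$. The claim follows from Assumption 1. ∎

### A.2. Proof of Proposition 2

Let $B=Z\cup v$ and $\Omega^{(e)}=(\Sigma^{(e)}_{BB})^{-1}$. Column $v$ of $\Omega^{(e)}$ encodes the coefficients and the residual variance of the regression of $X_v$ on $X_Z$ in environment $e$.

The pooled residual variance is at least the weighted mean of the residual variances over $\mathcal E_v$, with equality exactly when the coefficients agree. Also, $\sigma^2_{v|Z\cap I_e,e}\ge\sigma^2_{v|Z,e}$. With Jensen's inequality, this shows that $\delta(v,Z)\ge0$, with equality exactly when

* (a) column $v$ of $\Omega^{(e)}$ is the same for all $e\in\mathcal E_v$, and
* (b) column $v$ of $\Omega^{(e)}$ is supported on $I_e$ for all $e\notin\mathcal E_v$.

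Condition (a) is a second-moment form of the invariance used by Peters et al. (2016).

We claim that
$$\text{if $B$ is split, then }\quad\delta(v,B\setminus v)=0\iff B\setminus v\text{ is split}.\tag{2}$$
Order $B$ by a topological order of $G$. Its prefixes are intersections of $B$ with ancestral sets, so they are split. Take the vectors $b_u$ of Lemma 11(3). By triangularity, the $b_u$ with $u\in B\setminus I_e$ and the coordinate vectors of $B\cap I_e$ form a basis of $\mathbb R^B$. Lemma 11(3) then gives
$$\Omega^{(e)}=\sum_{u\in B\setminus I_e}b_ub_u^\top+\Theta_e,$$
where $\Theta_e$ is the inverse covariance matrix of $X_{B\cap I_e}$, padded with zeros.

Let $D=\{u\in B:b_u(v)\ne0\}$. Column $v$ of $\Omega^{(e)}$ equals $\sum_{u\in D\setminus I_e}b_u(v)b_u$ plus a vector supported on $I_e$, and the latter vanishes when $v\notin I_e$. By linear independence, (a) says that $D\setminus I_e$ is the same for all $e\in\mathcal E_v$. Likewise, (b) says that $D\subseteq I_e$ for all $e\notin\mathcal E_v$.

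Both conditions hold if $D\subseteq[v]$. Conversely, suppose they hold, and let $u\in D$. Condition (b) gives $\mathcal E_u\subseteq\mathcal E_v$. Since $\mathcal E_u\neq\emptyset$, condition (a) then gives $\mathcal E_u=\mathcal E_v$. Thus the defect vanishes exactly when $D\subseteq[v]$.

The inverse covariance matrix of $X_B^\circ$ is $\sum_{u\in B}b_ub_u^\top$. Hence the residual of $X_v^\circ$ on $X^\circ_{B\setminus v}$ is proportional to $\sum_{u\in D}b_u(v)\,b_u^\top X^\circ$. The variables $b_u^\top X^\circ\in L_{[u]}$ are orthonormal, so this residual lies in $L_{[v]}$ exactly when $D\subseteq[v]$. Lemma 11(2) now proves (2).

Products of successive residual variances are determinants. Therefore
$$\sum_v\delta(v,\mathrm{Pred}_\tau(v))=\Phi(\tau)+\sum_e\pi_e\Bigl(\log\det\Sigma^{(e)}_{I_eI_e}-\log\det\Sigma^{(e)}\Bigr).$$
The set $V$ is split. By induction from the back, using (2) and Lemma 11(2), statements 2 and 3 of the proposition are each equivalent to all prefixes of $\tau$ being split. Topological orders of $G$ have this property, so the left side above has minimum zero. We obtain the three equivalences, and also
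$$\tau\text{ is admissible}\iff\text{all prefixes of }\tau\text{ are split}.\tag{3}$$

Finally, removing nodes of zero defect from $V$ leaves a split set. In a nonempty split set, the last node in a topological order of $G$ has zero defect, by Lemma 11(1) and (2). ∎

### A.3. Proof of Lemma 3

There are finitely many sets, orders and DAGs, so it suffices to prove each comparison separately. The sample defects converge in probability to the defects, and part 1 follows from Proposition 2.

*Scores.* Let $M_v(Z)$ be the support of the pooled population regression of $X_v$ on $X_Z$. For $P\subseteq Z$, positive definiteness gives $\sigma^2_{v|P,\mathrm{pool}}\ge\sigma^2_{v|Z,\mathrm{pool}}$, with equality exactly when $P\supseteq M_v(Z)$.

Let $\tau$ be admissible. Write $\eta_v^\tau=b_v^\top X^\circ$ and $\sigma_v^\tau=1/b_v(v)$. In any environment $e\in\mathcal E_v$, the predecessors of $v$ are linear functions of $X_{I_e}$ and of the variables $b_u^\top X$ with $u\in\mathrm{Pred}_\tau(v)\setminus I_e$. By Lemma 11(3), $b_v^\top X$ is a standard normal independent of them. The regression of $v$ on its predecessors is thus the same in every $e\in\mathcal E_v$ as under $X^\circ$. The Markov property and Assumption 3 give
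$$M_v(\mathrm{Pred}_\tau(v))=\mathrm{Pa}_{G_\tau}(v).$$

Let $\mathrm{Pa}_{G_\tau}(v)\subseteq P\subseteq\mathrm{Pred}_\tau(v)$, and let $T_v\sim\chi^2_{N_v}$ be the sum of $(b_v^\top X)^2$ over the samples of $\mathcal E_v$. Conditionally on the regressors, $T_v-N_v\hat\sigma^2_{v|P}/(\sigma_v^\tau)^2$ is chi-squared with at most $|\mathcal E|+p$ degrees of freedom. Expanding the logarithm gives
$$s_v(P)=N_v\log\sigma_v^\tau+\tfrac12T_v+\tfrac{|P|+1}2\log N+O_p(1).\tag{4}$$

Fix a target class $J$. In (1) with $B=V$, the block $O_{JJ}$ is orthogonal, so $\sum_{v\in J}T_v$ does not depend on $\tau$. The matrices $(b_u(v))_{u,v\in J}$ and $(b^\star_u(v))_{u,v\in J}$ are triangular in their respective orders and differ by the factor $O_{JJ}$. Taking determinants gives $\prod_{v\in J}\sigma_v^\tau=\prod_{v\in J}\sigma_v$. Since $N_v$ is constant on $J$, summing (4) yields
$$S(H)=c_N+\tfrac12|H|\log N+O_p(1)\tag{5}$$
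whenever $H\supseteq G_\tau$ has the admissible topological order $\tau$. The random term $c_N$ depends on neither $\tau$ nor $H$.

Now let $H$ have topological order $\tau$, and suppose that $\tau$ is inadmissible or $H\not\supseteq G_\tau$. Then $\sum_v\alpha_v\log\sigma^2_{v|\mathrm{Pa}_H(v),\mathrm{pool}}>\min\Phi$. Hence
$$(S(H)-c_N)/N\ \text{ converges in probability to a positive constant.}\tag{6}$$

*Parent selection.* We follow the grow–shrink argument of Chen and Markham (2026). With probability tending to one, a strictly smaller pooled population variance always gives a strictly smaller local score. On this event, we claim that every parent set returned for a prefix $Z$ contains $M_v(Z)$ and admits no improving deletion.

If $P\not\supseteq M_v(Z)$, the population residual on $P$ is correlated with some node of $Z\setminus P$, so the grow phase continues. Once $P\supseteq M_v(Z)$, deleting a node of $M_v(Z)$ increases the variance and is rejected. This proves the claim for a full run. Under either shortcut of Appendix B, the node that leaves or enters the prefix has population coefficient zero. Both $M_v$ and the parent set are then unchanged, so the claim persists.

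If $Z=\mathrm{Pred}_\tau(v)$ for admissible $\tau$, then (4) shows that, with probability tending to one, every proper superset of $M_v(Z)$ in $Z$ admits an improving deletion. This proves part 2. Part 3 follows from (5) and (6), because $\theta$ is half the penalty for one edge. ∎

### A.4. Proof of Lemma 4

Every prefix of $\rho'$ is a prefix of $\rho$ or has the form $P\setminus z$ for a prefix $P\subseteq B$ of $\rho$. The latter is the intersection of $P$ with the set of nodes other than $z$ and its descendants, which is ancestral. By Lemma 11(1) and (3), $\rho'$ is admissible. The same argument applies to every intermediate position of $z$.

The local Markov property gives $\mathrm{Pa}_{G_{\rho'}}(z)=\mathrm{Pa}_G(z)$, and these nodes are adjacent to $z$ in $G_\rho$. Edges into nodes outside $B$ do not change.

Consider an edge $x\to y$ of $G_{\rho'}$ with $y\in B\setminus z$, and a path that is active given $\mathrm{Pred}_{\rho'}(y)\setminus x$. Every node on an active path is an ancestor of an endpoint or of a conditioning node. These all lie in $B\setminus z$, so the path avoids $z$. It therefore stays active when $z$ is added to the conditioning set, and $x\to y$ is an edge of $G_\rho$. This proves the inclusion of skeletons. Applied to any intermediate order $\mu$, it also shows that the skeleton of $G_\mu$ contains that of $G_{\rho'}$.

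Suppose the skeletons of $G_\rho$ and $G_{\rho'}$ are equal. In this common skeleton, the nodes of $B$ adjacent to $z$ are exactly $\mathrm{Pa}_G(z)$. We move $z$ one position at a time. Assume inductively that $G_\mu$ lies in the I-MEC of $G_\rho$. Let $\mu'$ swap $z$ with its successor $y\in B$, and put $Z=\mathrm{Pred}_\mu(z)$.

If $z$ and $y$ are nonadjacent, then $G_{\mu'}\subseteq G_\mu$ by (G1). Equality holds because $G_{\mu'}$ contains the common skeleton.

Otherwise $y\in\mathrm{Pa}_G(z)$. We show that $z\to y$ is covered in $G_\mu$. Let $x\in Z$.

* If $x\to z$ in $G_\mu$, then $x\in\mathrm{Pa}_G(z)$. The path $x\to z\leftarrow y$ of $G$ is active given $(Z\cup z)\setminus x$, so $x\to y$ in $G_\mu$.
* If $x\to y$ in $G_\mu$, then also $x\to y$ in $G_{\mu'}$. Some path from $x$ to $y$ is thus active given $Z\setminus x$, and it avoids $z$ as before. Appending the edge $y\to z$ of $G$ keeps it active, so $x\to z$ in $G_\mu$.

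Reversing $z\to y$ gives an I-map with topological order $\mu'$. It contains $G_{\mu'}$ and has the common skeleton, so it equals $G_{\mu'}$.

By (G4), it remains to show that $[z]=[y]$. The pairs $(\eta_z^\mu,\eta_y^\mu)$ and $(\eta_z^{\mu'},\eta_y^{\mu'})$ are orthonormal bases of the same plane. If $[z]\neq[y]$, Proposition 2 forces $\eta_y^\mu=\pm\eta_y^{\mu'}$. Then $X^\circ_z$ has coefficient zero in the regression of $X^\circ_y$ on $X^\circ_{Z\cup z}$, contradicting Assumption 3. ∎

Iterating Lemma 4 gives a monotone path of reinsertions to a true order. For monotone scoring paths in the observational setting, see also Chang and Taskin (2026). The rest of the argument shows how to find an improvement without knowing $G$.

### A.5. Orders of an I-CPDAG

Fix an admissible order $\tau$, and let $\mathcal C$ be the I-CPDAG of $G_\tau$. A *$\mathcal C$-order* is an order $\mu$ in which every $v$ is free in $\mathrm{Pred}_\mu(v)\cup v$. By (G3), these are exactly the topological orders of members of the I-MEC. Write $H_\mu$ for the member with order $\mu$. If $R$ is the undirected clique formed by $v$ and its earlier undirected neighbors, then
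$$\mathrm{Fa}_{H_\mu}(v)=F(R).\tag{7}$$

Freeness is hereditary: a node that is free in $B$ is free in every subset of $B$ containing it. In particular, the last node of any nonempty set in a $\mathcal C$-order is free in that set. So Pull never gets stuck, and it returns a $\mathcal C$-order.

Let $B_R$ be the set $B$ at the first moment of $\mathbf{Pull}(\mathcal C,R)$ at which no node of $B\setminus R$ is free. It contains $R$ and is a prefix of the returned order.

**Lemma 12.**

1. *Every $\mathcal C$-order $\mu$ is admissible, and $G_\mu\subseteq H_\mu$.*
2. *If $A\supseteq R$ is a prefix of a $\mathcal C$-order, then $B_R\subseteq A$, and some $\mathcal C$-order has both $B_R$ and $A$ as prefixes.*
3. *We have $F(R)\subseteq B_R$. Moving any $y\in R$ to the end of $B_R$ in $\mathbf{Pull}(\mathcal C,R)$ gives a $\mathcal C$-order $\mu$ with $\mathrm{Fa}_{H_\mu}(y)=F(R)$.*

*Proof.* (1) The DAG $H_\mu$ has the same d-separations as $G_\tau$, so it is an I-map and contains $G_\mu$. Let $K$ be a chain component. For $v\in K$, the residual $\eta_v^\mu$ lies in the orthogonal complement of $U_{\mathrm{Pa}(K)}$ in $U_{K\cup\mathrm{Pa}(K)}$, a space of dimension $|K|$. The same holds for $\tau$, so the residuals $\eta^\tau_u$ with $u\in K$ form a basis of this space. They lie in $L_{[v]}$ because $\tau$ is admissible and $K\subseteq[v]$. Hence $\eta_v^\mu\in L_{[v]}$, and Proposition 2 applies.

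(2) Take a $\mathcal C$-order with prefix $A$. If $B_R\not\subseteq A$, the last node of $B_R$ in this order lies outside $R$ and is free in $B_R$, a contradiction. For the second claim, list $A$ as in $\mathbf{Pull}(\mathcal C,R)$, followed by $V\setminus A$ as in the given order. By heredity this is a $\mathcal C$-order.

(3) Let $K$ be the chain component of $R$. Every prefix of a $\mathcal C$-order that contains $R$ contains $\mathrm{Pa}(K)$, so $F(R)\subseteq B_R$. By (G3), some $\mathcal C$-order lists the chain components consecutively and begins $K$ with $R$. Apply (2) to its prefix ending with $R$. It follows that $B_R$ contains no other node of $K$ and no child of a node of $K$. Thus the nodes of $B_R$ adjacent to $y$ are exactly $F(R)\setminus y$, and $y$ is free in $B_R$. Heredity shows that moving $y$ gives a $\mathcal C$-order. ∎

### A.6. Proof of Theorem 6

*Step 1: removing the correct part.* We adapt the removal of common sinks in Chickering (2002) to the whole I-MEC. Start with $A=V$. Call $z\in A$ *removable* if it is a sink of $G[A]$, it is free in $A$, and the nodes of $A$ adjacent to it in $\mathcal C$ are exactly $\mathrm{Pa}_G(z)$. Delete removable nodes until none is left.

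The final set $A$ is ancestral. It is also a prefix of a $\mathcal C$-order: list $A$ as in $\tau$, followed by the deleted nodes in reverse order of deletion. If $A$ were empty, the member with this order would be $G$, contrary to the hypothesis. So $A\ne\emptyset$. An *$A$-clique* is an undirected clique that is maximal among those contained in $A$.

*Step 2: every $A$-clique is an anchor satisfying the bound.* Let $R$ be an $A$-clique in the chain component $K$. List the deleted nodes as $u_1,u_2,\dots$ in reverse order of deletion, and put $A_i=A\cup\{u_1,\dots,u_i\}$. Start with $Q=R$. For $i=1,2,\dots$, add $u_i$ to $Q$ if it is joined to all of $Q$ by undirected edges. After step $i$, the set $Q$ is a maximal undirected clique within $A_i$. At the end it is maximal in $\mathcal C$.

Suppose $u_i$ is added to the current clique $Q$. Since $u_i$ is free in $A_i$, it has no child there, and its undirected neighbors in $A_{i-1}$ form a clique containing $Q$. By maximality this clique is $Q$. Since $u_i$ was removable from $A_i$, we get $\mathrm{Pa}_G(u_i)=Q\cup\mathrm{Pa}(K)$. The added nodes $C=\{c_1,\dots,c_j\}$ therefore satisfy
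$$\mathrm{Pa}_G(c_i)=F(R)\cup\{c_1,\dots,c_{i-1}\}.$$

We have $R=Q\setminus C$ for the final $Q$. If $C=\emptyset$, the bound is trivial. Otherwise, each edge $c_i\to c_{i+1}$ is covered in $G$ and lies within one target class. By (G4), $C$ is an undirected clique of the true I-CPDAG. Apply (7) to $c_j$ in that I-CPDAG, and extend the resulting clique to a maximal one, $Q^\star$. Then $C\subseteq Q^\star$ and $Q\subseteq\mathrm{Fa}_G(c_j)\subseteq F(Q^\star)$, with $F$ taken in the true I-CPDAG. Hence $\binom{|Q|}{\le|C|}\le\beta$.

It remains to find an $A$-clique that leads to an improvement. We give two candidates and show that one succeeds.

*Step 3: the first candidate.* Let $z$ be a sink of $G[A]$. Since $A$ is ancestral, it contains $\mathrm{Fa}_G(z)$ and no proper descendant of $z$.

Take a $\mathcal C$-order $\mu$ with prefix $A$, and let $r$ be the last node of $\mathrm{Fa}_G(z)$ in $\mu$. Every other node $x\in\mathrm{Fa}_G(z)$ is a parent of $r$ in $G_\mu$. Indeed, either one of $x,r$ is $z$ and they are adjacent in $G$, or $z$ precedes $r$ and the path $x\to z\leftarrow r$ is active. By Lemma 12(1) and (7), there is an $A$-clique $R_0$ with $\mathrm{Fa}_G(z)\subseteq F(R_0)$.

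Let $\rho=\mathbf{Pull}(\mathcal C,R_0)$ and $B=B_{R_0}$. By Lemma 12, $\rho$ is admissible and
$$\mathrm{Fa}_G(z)\subseteq B\subseteq A .$$
If $|G_\rho|<|G_\tau|$, we are done. Otherwise $G_\rho=H_\rho$. Move $z$ to the end of $B$ and apply Lemma 4. If an edge disappears, we are done again.

In the remaining case, Lemma 4 shows that the new order is a $\mathcal C$-order. So $z$ is free in $B$, and the nodes of $B$ adjacent to it are exactly $\mathrm{Pa}_G(z)$. Since $z$ is not removable from $A$, it must be adjacent to a node of $A\setminus B$.

*Step 4: the second candidate.* By Lemma 12(2), we may now take $\mu$ to be a $\mathcal C$-order with prefixes $B$ and $A$. Let $y$ be the last node of $A$ in $\mu$ that is adjacent to $z$. Then $y\notin B$. Let $R_1\subseteq A$ consist of $y$ and its earlier undirected neighbors. By (7), $z\in F(R_1)$.

The set $R_1$ is an $A$-clique. A node of $A$ extending it would come after $y$ and would be adjacent to all of $F(R_1)$, including $z$. This would contradict the choice of $y$.

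The set $\mathrm{Pred}_\mu(y)$ contains $\mathrm{Fa}_G(z)$, and $\mathrm{Pred}_\mu(y)\cup y$ contains no proper descendant of $z$. By the local Markov property at $z$, the edge $z\to y$ is absent from $G_\mu$. Put $P=F(R_1)\setminus\{y,z\}$. Then $\mathrm{Pa}_{G_\mu}(y)\subseteq P\subseteq\mathrm{Pred}_\mu(y)$, and since $G_\mu$ is an I-map,
$$y\perp z\mid P.$$

Obtain $\rho'$ from $\mathbf{Pull}(\mathcal C,R_1)$ by moving $y$ to the end of $B_{R_1}$. By Lemma 12, $\rho'$ is an admissible $\mathcal C$-order, and $y$ has parents $P\cup z$ in the I-map $H_{\rho'}$. Hence
$$y\perp B_{R_1}\setminus F(R_1)\mid P\cup z .$$
Contraction and weak union, applied to the last two displays, give $y\perp z\mid B_{R_1}\setminus\{y,z\}$. So the edge $z\to y$ of $H_{\rho'}$ is absent from $G_{\rho'}\subseteq H_{\rho'}$. Therefore $|G_{\rho'}|<|H_{\rho'}|=|G_\tau|$. ∎

### A.7. Proof of Theorem 7

Work on the event of Lemma 3. The initial order is admissible. By Lemma 12(1), every perturbed order is admissible and has at most $|G_\tau|$ edges. Every accepted move preserves admissibility and reduces the number of edges. Hence $\tau$ is replaced at most $\binom p2$ times.

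Suppose $G_\tau$ is outside the true I-MEC. The anchor of Theorem 6 is among the first $\beta$ entries of its list. There are at most $p$ lists, so it is tried within $p\beta$ sweeps unless an earlier anchor succeeds.

When it is tried, either the perturbed order already has fewer edges, or it admits a reinsertion that gains more than $\theta$. In the second case the sweep accepts at least one move, because if it has accepted none on reaching that node, the reinsertion is still available. In both cases $\tau$ is replaced.

Suppose instead that $G_\tau$ is in the true I-MEC. No order has fewer edges, by (G1). Each list has $2^{|Q|}-1\le\beta$ entries, so the algorithm stops within $p\beta$ further sweeps.

The total is at most $(\binom p2+1)p\beta\le p^3\beta$ sweeps. Appendix B gives the cost of each step.

It remains to prove exact optimality. By (6), with probability tending to one, a minimizer $H$ of $S$ has an admissible topological order $\mu$ and contains $G_\mu$. By (5) and (G1), it has exactly $|G|$ edges, so $H=G_\mu$. Theorem 6 then places $H$ in the true I-MEC.

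All members of this class have the same score. To see this, consider a covered edge $u\to v$ with $[u]=[v]$ and $P=\mathrm{Pa}(u)$. Both nodes use the same pooled matrix, so
$$\hat\sigma^2_{u|P}\,\hat\sigma^2_{v|P\cup u}=\hat\sigma^2_{v|P}\,\hat\sigma^2_{u|P\cup v}.$$
Reversing the edge thus preserves $S$, and (G4) completes the proof. ∎

### A.8. Proof of Corollary 8

A clique with one node contributes at most $p+1$ to the maximum defining $\beta$. This settles $q=0$, so assume $q>0$.

Let $Q=\{i_1<\dots<i_k\}$, with $k\ge2$, be a maximal undirected clique of the true I-CPDAG. By (7) and maximality, $\mathrm{Fa}_G(i_k)=F(Q)$. Thus $Q$ is a clique of $G$, and every parent of $i_k$ outside $Q$ is a parent of all of $Q$. Call this event $E_Q$, and let $a$ be the number of these parents.

With $x=1-q$, we have $\binom{a+k}{\le k}\le x^{-k}(1+x)^{a+k}\le(2/x)^k(1+x)^a$. Independence of the edges gives
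$$\mathbb E\bigl[\mathbf 1_{E_Q}(1+x)^a\bigr]=q^{\binom k2}\bigl(q^k(1+x)+1-q\bigr)^{i_1-1}(1-q)^{i_k-i_1-k+1}.$$
The middle factor is at most one, because $q^k(1+x)\le q^2(2-q)\le q$. Summing over the $k-1$ gaps between consecutive nodes of $Q$ contributes at most $q^{-(k-1)}$, and there are at most $p$ choices of $i_1$. Therefore
$$\mathbb E\beta\le p+1+p\sum_{k\ge2}q_0^{\binom{k-1}2}\Bigl(\frac2{1-q_0}\Bigr)^k,$$
and the series converges. ∎

### A.9. Proof of Theorem 9

Let $m=p/2-k$. Arrange the nodes in layers $C_0,P_1,\dots,P_m,C_1$, with $|C_0|=|C_1|=k$ and $|P_j|=2$. Take the complete DAG in this order and delete the edge inside each pair $P_j$.

*The value of $\beta$.* All edges from a pair to later nodes belong to v-structures. Edges from $C_0$ to nodes after $P_1$ are also directed in the essential graph, since it has no partially directed cycle. Each chain component is therefore contained in $C_0\cup P_1$, is contained in $C_1$, or is a single node.

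Undirected cliques in $C_0\cup P_1$ have $|F(Q)|\le k+1$, so they contribute at most $2^{k+1}\le\binom p{\le k}$. All other undirected cliques have at most $k$ nodes. Consecutive edges of $C_1$ are covered, so $C_1$ is a maximal undirected clique, with $F(C_1)=V$. Hence $\beta=\binom p{\le k}\le(k+1)\binom pk$.

*Informative orders.* A set d-separates the two nodes of $P_j$ only if it contains all earlier nodes and no later node. Thus $G_\tau$ is complete unless $\tau$ has one of the sets $C_0\cup P_1\cup\dots\cup P_j$ as a prefix. Their sizes lie between $k$ and $p-k$. Under random labels, a fixed order has such a prefix with probability at most $m/\binom pk\le p^2/\beta$.

*Queries.* All orders are admissible here. The score comparisons that prove Lemma 3(2) do not depend on the labels, and they hold with probability $1-o(1)$. Condition on unlabeled data for which they hold, and on the algorithm's internal randomness.

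Every complete DAG has the same score. It depends on the data only through the determinant of the sample covariance matrix, so it does not depend on the labels. Until the algorithm fits a non-complete DAG, it therefore submits a fixed sequence of orders. A union bound over the first $T$ of them finishes the proof. ∎

### A.10. Proof of Proposition 10

(1) Take the graph of Section A.9 with $m=1$, and start from the reverse of a topological order. The first $k+2$ positions contain no node of $C_0$, whereas a non-complete fit requires them to contain all $k$. A swap or a reinsertion changes this prefix by at most one node. Every order within $k-2$ swaps and one reinsertion therefore gives a complete DAG with the same score. No move is accepted, and the best order never changes.

(2) Let $G$ consist of $a\to c_1\leftarrow b$ and $c_1\to c_2\to\dots\to c_{p-2}$. It is the only member of its class, and $\beta=4$. By Theorem 6 and (G1), the only orders with $|G_\tau|=p-1$ are its two topological orders.

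Let $\mathcal L$ be the set of orders with $|G_\tau|=p$. List the $c_i$ first, so that every prefix is an interval of indices, and then list $a,b$ in either order. The resulting graph has the path edges and the triangle on $\{a,b,c_1\}$, so the order lies in $\mathcal L$. Hence $|\mathcal L|\ge2^{p-2}$.

The walk stays in $\mathcal L$ until it reaches a topological order. Its transition matrix restricted to $\mathcal L$ is symmetric and substochastic. From the uniform start, each state of $\mathcal L$ therefore has probability at most $1/|\mathcal L|$ at all times. By symmetry, the proposal probabilities into a given topological order sum to at most one. Each step thus succeeds with probability at most $2/|\mathcal L|\le2^{3-p}$. ∎

## Appendix B. Detailed Algorithmic Specifications

**Grow–shrink.** We use the procedure of Wienöbst et al. (2026) and Chen and Markham (2026). Given $v$, a prefix $Z$ and a starting set $P\subseteq Z$, it adds nodes of $Z\setminus P$ while some addition lowers $s_v$. It then deletes nodes while some deletion lowers $s_v$. One call evaluates $O(p^2)$ local scores.

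**Reinsertion.** A node is moved through all positions by adjacent swaps. Each swap changes two prefixes by one node, and grow–shrink restarts from the previous parent sets. There are two shortcuts. The previous set is kept without search if the node leaving the prefix was not a parent, or if adding the node entering the prefix does not lower the score.

**Cost.** A sweep scores $O(p^2)$ orders. Computing the I-CPDAG, listing its maximal undirected cliques and running Pull take time polynomial in $p$. Anchors are generated one at a time, so their lists are never stored. Backward evaluates $O(p^2)$ sample defects, each from $O(|\mathcal E|)$ regressions. Together with the bound on sweeps, this gives the operation count in Theorem 7.
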